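# Market Equilibrium in Exchange Economies with One Common Separable Utility Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange economies in which all $m$ traders have the same utility function $\sum_j\alpha_jx_j^{\rho_j}/\rho_j$. The elasticities $1/(1-\rho_j)$ lie in a fixed compact subset of $(0,\infty)$ and differ by at most $\Delta$. For $\Delta=0$ the equilibrium is unique and has a closed form. For every small $\Delta>0$, with exponents near any given number below $-1$, we construct economies with $2^{\lfloor c\sqrt{\Delta\ln m}\rfloor}$ well separated equilibria. In the same range, finding an equilibrium to a small constant accuracy is PPAD-hard if the number of traders holding each endowment is written in binary. The square root is the right order. With $d=1+\sqrt{\Delta\ln m}$, there are at most $2^{O(d)}$ well separated equilibria, and an $\varepsilon$-equilibrium can be found in time $(\log 1/\varepsilon)^{O(d)}$ times a polynomial. When the traders are listed one by one, this is a fully polynomial approximation scheme.

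## 1 Introduction

In an exchange economy each trader sells what she owns and buys the best bundle she can afford. Prices are in equilibrium when these purchases use up the supply. Equilibria exist under weak assumptions [1], but they can be numerous and hard to find, and one would like to know which utility functions prevent this.

Codenotti and Varadarajan [5] gave convex programs for two families. The first consists of the CES functions $(\sum_j\alpha_jx_j^\rho)^{1/\rho}$, with the traders' exponents all in $[-1,0)$ or all in $(0,1)$. The second consists of the additively separable concave (ASC) functions $\sum_j\alpha_jx_j^{\rho_j}$, where each good has its own exponent in $(0,1)$. They noted that an example of Gjerstad [9] obstructs their method below $-1$. They ended by proposing the study of markets that have several equilibria, but enough structure to avoid a general fixed point computation.

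**Identical tastes.** Gjerstad's example, like the later hardness theorem for CES economies [3], needs traders with different tastes. Traders who share one CES function act as a single trader, whatever the exponent. One may therefore hope that the ASC result extends below $-1$ when all traders share one function

$$u(x)=\sum_{j=1}^n\alpha_j\frac{x_j^{\rho_j}}{\rho_j},\qquad \alpha_j>0,\quad\rho_j<1. \tag{1}$$

A term with $\rho_j=0$ is read as $\alpha_j\ln x_j$. These are the addilog functions of Houthakker [11]. We call $\sigma_j=1/(1-\rho_j)$ the *elasticity* of good $j$, so that $\rho_j<-1$ means $\sigma_j<1/2$. As a trader grows richer, she shifts her spending toward the goods of higher elasticity.

**Our Results.** We determine how far this extension can go. Suppose that $m$ traders share a function (1), with elasticities in an interval of length $\Delta$ inside a fixed range $[1/\Gamma,\Gamma]$. Put

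$$d=1+\sqrt{\Delta\ln m}.$$

We first give two lower bounds. They hold for elasticities in $[s,s+\Delta]$, for any fixed rational $s\in(0,1/2)$ and all sufficiently small $\Delta>0$.

- There can be $2^{\lfloor c\sqrt{\Delta\ln m}\rfloor}$ equilibria that lie in different connected components and at a constant distance from one another, where $c>0$ depends only on $s$ (Theorem 2). Thus no convex program of the kind used in [5] can describe them all.
- For fixed $\Delta$, finding an equilibrium to a small constant accuracy is PPAD-hard when the number of traders with each endowment is written in binary (Theorem 1). A circuit with $p$ nodes becomes an economy with $d=O(p)$.

We then show that the construction is optimal up to the constant in the exponent.

- At most $(2/\varepsilon)^{O(d)}$ equilibria can be pairwise at distance $\varepsilon$ or more, and the equilibrium is unique if $\Delta\ln m$ is below a constant (Theorem 3).
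- An $\varepsilon$-equilibrium can be computed in time $(\log 1/\varepsilon)^{O(d)}$ times a polynomial in the input size (Theorem 4). The order $\sqrt{\ln m}$ of the exponent is optimal unless Pure-Circuit, the PPAD-complete problem we reduce from, can be solved in time $2^{o(p)}$.

The hard economies have exponentially many traders. If the traders are listed one by one, Theorem 4 is a fully polynomial approximation scheme for any number of goods and traders. This gives a class of the kind proposed in [5]: it has arbitrarily many equilibria, and they can be approximated efficiently.

**The Model.** There are $n$ goods and finitely many *classes* of traders. Class $i$ has $m_i\ge1$ members, who own equal parts of a nonzero endowment $w_i\in\mathbf R^n_+$. We write $m=\sum_im_i$ and assume that each supply $q_j=\sum_iw_{ij}$ is positive. Every trader has the utility function (1). In computational statements all data are rational and written in binary.

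At positive prices $\pi$, let $x_i$ be the sum of the optimal bundles of the members of class $i$. We call $\pi$ an *$\varepsilon$-equilibrium* if

$$\Big|\sum_ix_{ij}-q_j\Big|\le\varepsilon q_j\quad\text{for all }j,$$

and an *equilibrium* if this holds with $\varepsilon=0$. Proportional price vectors are identified. The *distance* between $\pi$ and $\pi'$ is $\max_j\ln(\pi_j/\pi_j')-\min_j\ln(\pi_j/\pi_j')$. An unlabelled norm is the maximum norm.

**Related Results.** The CES results of [5] were developed further in [4]. The closest lower bound is due to Chen, Paparas and Yannakakis [3], who proved PPAD-hardness at inverse polynomial accuracy for every fixed rational CES exponent below $-1$. We take from them the idea of using Gjerstad's market as an amplifier. Hardness at constant accuracy is known for non-monotone markets [15] and for separable piecewise linear utilities [7]. All these reductions give different utility functions to different traders. On the algorithmic side, Devanur and Kannan [8] solve piecewise linear markets with a fixed number of goods or, in the separable case, of traders.

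Gjerstad [9] obtained multiple equilibria from nearly identical CES functions. Our functions are instead identical and nearly CES. Kirman and Koch [12] showed that identical preferences place essentially no restriction on excess demand if the common preference may be chosen freely. Our upper bounds show that the family (1) behaves very differently. Conditions for uniqueness are surveyed in [17], and a recent contraction condition for CES economies appears in [10].

Section 3 uses two known sources of square roots: the metric entropy of convex functions [2], and the short cooling schedules of Štefankovič, Vempala and Vigoda [16]. For us the elasticity of a good plays the role of inverse temperature. We prove the versions we need.

**Organization of this paper.** Section 2 contains the construction and the two lower bounds. Section 3 contains the upper bounds, and Section 4 some open questions. The longer proofs are in the Appendix.

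## 2 Exchange Economies with Exponents Below −1

We begin with two standard facts. The first is the demand formula of [5], extended to all exponents.

**Lemma 1.** *(a) At positive prices,*

$$x_{ij}=m_i\,(\alpha_j\beta_i/\pi_j)^{\sigma_j}, \tag{2}$$

*where $\beta_i>0$ is uniquely determined by $\pi\cdot x_i=\pi\cdot w_i$.*

*(b) An equilibrium exists. More generally, suppose that the endowments $w_i(\pi)$ are continuous functions of the positive prices, are invariant under scaling, and sum to $q$. Then some $\pi$ is an equilibrium for the endowments $w_i(\pi)$.*

In the rest of this section we fix a rational $s\in(0,1/2)$ and put $\gamma=1/s>2$. We also fix an integer $r\ge2$ for which $\lambda=(r-1)/(r+1)$ satisfies $(\gamma-1)\lambda>1$.

### 2.1 A market with two goods

We first analyze the market that we want to imitate. It has two CES traders $e\in\{+,-\}$ with incomes $1+eh$, and one unit of each of two goods $f\in\{+,-\}$ with prices $P_f=1+fz$. Let $\kappa_{ef}=1$ if $e=f$, and $\kappa_{ef}=1/r$ otherwise. Its equilibrium conditions, in positive unknowns $B_e$ and $P_f$, are

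$$y_{ef}=\kappa_{ef}(B_e/P_f)^s,\qquad y_{+f}+y_{-f}=1,\qquad\sum_fP_f\,y_{ef}=1+eh. \tag{3}$$

**Lemma 2.** *There is a smooth, odd, strictly increasing function $\phi:(-1,1)\to(-1,1)$ with $\phi'(0)>1$ such that (3) implies $z=\phi(h)$.*

*Proof.* Put $\xi=(B_+^s-B_-^s)/(B_+^s+B_-^s)\in(-1,1)$. Since $\kappa_{ef}$ is proportional to $1+ef\lambda$, equations (3) give

$$\frac{1+z}{1-z}=\Big(\frac{1+\lambda\xi}{1-\lambda\xi}\Big)^{\gamma},\qquad h=\frac{1+z}2\cdot\frac{\xi+\lambda}{1+\lambda\xi}+\frac{1-z}2\cdot\frac{\xi-\lambda}{1-\lambda\xi}.$$

Both $z$ and $h$ are odd functions of $\xi$, and $z'>0$. The two fractions $(\xi\pm\lambda)/(1\pm\lambda\xi)$ have positive derivatives, and the first exceeds the second. Hence $h'>0$. Moreover $h\to\pm1$ as $\xi\to\pm1$, so we can define $\phi=z\circ h^{-1}$. Finally,

$$z'(0)-h'(0)=\gamma\lambda-(1-\lambda^2+\gamma\lambda^2)=(1-\lambda)\big((\gamma-1)\lambda-1\big)>0.\qquad\square$$

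Thus the market turns a small imbalance of incomes into a larger imbalance of prices. Fix a rational $\eta\in(0,1/2)$ with $(1-\eta)\phi'(0)>1$.

### 2.2 Many markets from one utility function

A *network* is a real $N\times N$ matrix $A$ together with a vector $b\in\mathbf R^N$ such that, for every $k$,

$$|b_k|+\sum_l|A_{kl}|\le1-\eta,\qquad\sum_l|A_{lk}|\le1-\eta.$$

We build an economy $\mathcal E(A,b)$ whose equilibria nearly solve the system $z_k=\phi(b_k+\sum_lA_{kl}z_l)$. Differences in wealth will take the place of differences in taste. The construction depends on an integer $L\ge2$ and on $\Delta\in(0,1/2]$.

For each $k=1,\dots,N$ there is a *block* with two goods and two classes, both labelled $(k,+)$ and $(k,-)$. Give the labels the integer positions

$$t_{k,+}=\lceil sQ\rceil+Lk,\qquad t_{k,-}=t_{k,+}+1,\qquad\text{where } Q=\lceil(LN+2)/\Delta\rceil .$$

Let $T$ be the largest position. For each good $j$ and class $i$, set

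$$\sigma_j=t_j/Q,\qquad q_j=r^{T^2+t_j^2},\qquad\alpha_j=1/q_j,\qquad m_i=r^{T^2-t_i^2}.$$

All elasticities lie in $[s,s+\Delta]$. Since $T\le Q$ and $T-t_i\le LN$, we have

$$\ln m\le\ln(2N)+2QLN\ln r=O(L^2N^2/\Delta). \tag{4}$$

Write $P_j=\pi_jq_j$ and $B_i=r^{-2Qt_i}\beta_i$. Substituting into (2) and completing the square gives

$$\frac{x_{ij}}{q_j}=\kappa_{ij}\,(B_i/P_j)^{\sigma_j},\qquad\kappa_{ij}=r^{-(t_i-t_j)^2}. \tag{5}$$

Within a block, these are the coefficients of Section 2.1. In any row or column, the remaining coefficients sum to at most $\nu=2\sum_{t\ge L-1}r^{-t^2}$. This bound is independent of $N$ and tends to $0$ as $L\to\infty$.

We connect the blocks through ownership. For each $l$, class $(k,e)$ receives the fraction $|A_{kl}|$ of good $(l,\,e\operatorname{sgn}A_{kl})$. What is left of all the goods forms a pool. With $c_k=1-\sum_l|A_{kl}|$, class $(k,e)$ receives a share of the pool proportional to $c_k+eb_k$, which is at least $\eta$.

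We scale prices so that the pool is worth $2\sum_kc_k$. This scaling does not depend on $b$. Define $S_k$, $z_k$ and $h_k$ by

$$P_{k,\pm}=S_k\pm z_k,\qquad h_k=b_k+\sum_lA_{kl}z_l .$$

The income of class $(k,e)$ is then at least $\eta$, and equals

$$1+\sum_l|A_{kl}|(S_l-1)+eh_k. \tag{6}$$

**Lemma 3.** *For every $\tau>0$ there are $L$ and $\Delta_0,\varepsilon_0>0$ with the following property. For every network, of any size, and every $0<\Delta\le\Delta_0$, each $\varepsilon_0$-equilibrium of $\mathcal E(A,b)$ satisfies, for all $k$,*

$$|S_k-1|\le\eta,\qquad|h_k|<1,\qquad|z_k-\phi(h_k)|\le\tau .$$

In particular $|z_k|\le1+\eta$, because prices are positive.

### 2.3 Hardness and multiple disconnected equilibria

Let $\psi(z)=\phi((1-\eta)z)$. Since $\psi'(0)>1$ and $\psi(1)<1$, it has a least positive fixed point $z^*<1$. Its iterates converge to $z^*$ from every point of $(0,z^*]$. Choose, in this order:

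- a rational $\bar z\le1$ with $0.95\,\bar z<z^*\le\bar z$;
- a rational $\mu\in(0,1/8]$ with $\phi(5\mu)\le z^*$;
- an integer $D\ge1$ for which the $D$-th iterate satisfies $\psi^D(\phi(\mu\bar z/4))\ge0.95\,\bar z$.

A *chain* consists of $D+1$ blocks, numbered here $0,\dots,D$. Their rows of $(A,b)$ are chosen so that

$$h_0=\mu\bar z\cdot\mathrm{in},\qquad h_k=(1-\eta)z_{k-1}\quad(1\le k\le D).$$

The output of the chain is $\mathrm{out}=z_D/\bar z$. Its input $\mathrm{in}$ is a constant in $[-2,2]$ plus at most two outputs of chains, each taken with a sign. Each output is used at most twice. Since $4\mu\le1-\eta$, any such collection of chains is a network.

Under the conclusions of Lemma 3 we have $|h_0|\le5\mu$, and hence $|\psi^D(\phi(h_0))|\le z^*$. The function $\psi$ is Lipschitz on $[-1-\eta,1+\eta]$. We can therefore fix $\tau$ so small that errors of size $\tau$ in the $D+1$ blocks leave $z_D$ within $0.05\,\bar z$ of $\psi^D(\phi(h_0))$.

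Take $L,\Delta_0,\varepsilon_0$ from Lemma 3 for this $\tau$. They depend only on $s$. At every $\varepsilon_0$-equilibrium, every chain satisfies

$$|\mathrm{out}|\le1.05,\qquad\mathrm{in}\ge\tfrac14\Rightarrow\mathrm{out}\ge0.9,\qquad\mathrm{in}\le-\tfrac14\Rightarrow\mathrm{out}\le-0.9. \tag{7}$$

In the Pure-Circuit problem, one must assign values in $\{0,1,\bot\}$ to $p$ nodes so as to satisfy gates of three kinds.

- NOT has one input. If it is a bit, the output is the opposite bit.
- NOR has two inputs. The output is $1$ if both are $0$, and is $0$ if either is $1$.
- PURIFY has one input and two outputs, at least one of which is a bit. If the input is a bit, both outputs equal it.

This problem is PPAD-complete even when each node is an output of exactly one gate and an input of exactly one gate [6, Corollary 2.3].

Use one chain for each node. Read its value as $1$ if $\mathrm{out}\ge0.9$, as $0$ if $\mathrm{out}\le-0.9$, and as $\bot$ otherwise. For a gate with input node $a$, or input nodes $a$ and $a'$, give the chains of its output nodes the following inputs:

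$$\text{NOT: }-\mathrm{out}_a,\qquad\text{NOR: }-1-\mathrm{out}_a-\mathrm{out}_{a'},\qquad\text{PURIFY: }\mathrm{out}_a\pm\tfrac12 .$$

By (7), the NOT gates are satisfied. The NOR expression is at least $0.8$ if both nodes read $0$, and at most $-0.85$ if either reads $1$. One of the two PURIFY expressions always has absolute value at least $1/2$. If $a$ reads a bit, both have the sign of $\mathrm{out}_a$ and absolute value at least $0.4$. So every $\varepsilon_0$-equilibrium solves the circuit.

Here $N=(D+1)p$, and for fixed $\Delta$ all the data have polynomial length. Together with (4), this proves our first theorem.

**Theorem 1.** *For every rational $s\in(0,1/2)$ there are $\varepsilon_0,\Delta_0>0$ such that the following holds for each fixed rational $\Delta\in(0,\Delta_0]$. It is PPAD-hard to find an $\varepsilon_0$-equilibrium of an economy with one common utility function (1), elasticities in $[s,s+\Delta]$, and class sizes written in binary. The reduction maps a Pure-Circuit instance with $p$ nodes, restricted as above, to an economy with $O(p)$ goods, $O(p)$ classes, and $\Delta\ln m=O(p^2)$.*

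An algorithm running in time $2^{o(\sqrt{\ln m})}$ times a polynomial would therefore solve these instances in time $2^{o(p)}$. The next lower bound needs no complexity assumption.

**Theorem 2.** *For every rational $s\in(0,1/2)$ there are $c,\Delta_0>0$ such that the following holds for all $\Delta\in(0,\Delta_0]$ and $m\ge1$. Some economy with at most $m$ traders, one common utility function (1), and elasticities in $[s,s+\Delta]$ has $2^{\lfloor c\sqrt{\Delta\ln m}\rfloor}$ equilibria that are pairwise at distance at least $c$ and lie in different connected components of the equilibrium set.*

*Proof.* Let $p=\lfloor c\sqrt{\Delta\ln m}\rfloor$. If $p=0$, one trader suffices. Otherwise take $p$ chains with $\mathrm{in}_a=\mathrm{out}_a$. By (4), this economy has at most $m$ traders if $c$ is small enough.

Fix signs $e_1,\dots,e_p$. Temporarily add to the input of chain $a$ the price-dependent term

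$$e_a\min\{2,\ \max\{0,\ \tfrac12-e_a\mathrm{out}_a\}\}.$$

This changes only the division of the pool. By Lemma 1(b), some $\pi$ is an equilibrium of the economy obtained by evaluating these terms at $\pi$, and (7) applies to that economy. Since $|\mathrm{out}_a|\le1.05$, we have $e_a\mathrm{in}_a\ge1/2$, and hence $e_a\mathrm{out}_a\ge0.9$. The added terms therefore vanish. Thus $\pi$ is an equilibrium of the original economy with the prescribed signs.

No equilibrium of the original economy has $\mathrm{out}_a=1/2$, by (7). So different sign vectors give different connected components. In the last block of chain $a$, the ratio $P_+/P_-$ is at least $1+0.9\bar z$ if $e_a=+$, and is below $1$ if $e_a=-$. The distances are therefore at least $\ln(1+0.9\bar z)$. $\square$

## 3 Exchange Economies with Bounded Exponents

We now consider any economy with a common utility function (1) whose elasticities lie in $[\sigma_-,\sigma_+]\subseteq[1/\Gamma,\Gamma]$. Here $\Gamma$ is a fixed integer, on which all constants may depend. Let $\Delta=\sigma_+-\sigma_-$ and $d=1+\sqrt{\Delta\ln m}$. We no longer use the notation of Sections 2.1–2.3.

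Describe prices by $v_j=\ln(\pi_j/\alpha_j)+(\ln q_j)/\sigma_j$, and let $\ell_i(v)=\ln\beta_i$. For a given $v$, define

$$G(\sigma)=\ln\sum_im_ie^{\sigma\ell_i(v)},\qquad\Psi_j(v)=G(\sigma_j)/\sigma_j .$$

By (2), the ratio of demand to supply for good $j$ is

$$\exp\big(\sigma_j(\Psi_j(v)-v_j)\big). \tag{8}$$

The equilibria are thus the fixed points of $\Psi$. Scaling the prices adds the same constant to all $v_j$, $\ell_i$ and $\Psi_j$. If $\Delta=0$, every fixed point has equal coordinates, so $v=0$ is the unique equilibrium. From now on let $\Delta>0$.

If $v$ changes by $\zeta$, then $\ell_i$ changes by the solution $\theta_i$ of the budget equation

$$\sum_ja_{ij}e^{\sigma_j\theta_i+(1-\sigma_j)\zeta_j}=\sum_jb_{ij}e^{\zeta_j}. \tag{9}$$

Here $a_{ij}$ and $b_{ij}$ are the shares of good $j$ in the spending and in the income of class $i$ at $v$. Differentiating (9) shows that $\ell$ is $(1+2\Gamma)$-Lipschitz. The same holds for $\Psi$, because

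$$\nabla\Psi_j=\sum_iy_j(i)\nabla\ell_i,\qquad y_j(i)=m_ie^{\sigma_j\ell_i-G(\sigma_j)},$$

and each $y_j$ is a probability vector.

The population enters through one observation. On $[0,\infty)$, the function $G(\sigma)-\sigma\max_i\ell_i$ is convex and nonincreasing, with values in $[0,\ln m]$. Its slope on $[\sigma_-,\sigma_+]$ therefore lies in $[-\Gamma\ln m,0]$. Also, the line through its values at $\sigma_-$ and $\sigma_+$ has an intercept $I\in[0,\ln m]$, and the corresponding line for $G$ has the same intercept.

Put $g(t)=G(\sigma_-+\Delta t)$ and $H=\Gamma\Delta\ln m\le\Gamma d^2$. If prices are scaled so that $g(1)=0$, then $g(0)=I\Delta/\sigma_+$. Hence

$$g\text{ is convex},\qquad g'(1)-g'(0)\le H,\qquad 0\le g(0)\le H\ \text{ if } g(1)=0. \tag{10}$$

Let $t_j=(\sigma_j-\sigma_-)/\Delta$. Pinsker's inequality, applied in both directions, gives

$$\|y_j-y_k\|_1^2\le\sum_i\big(y_j(i)-y_k(i)\big)\ln\frac{y_j(i)}{y_k(i)}=(t_j-t_k)\big(g'(t_j)-g'(t_k)\big)\le H. \tag{11}$$

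Relation (10) confines the equilibria to a few small cubes.

**Lemma 4.** *For every constant $R_0>0$, one can list $2^{O(d)}$ vectors such that every equilibrium $v$, suitably scaled, is within $R_0$ of one of them. This takes time $2^{O(d)}$ times a polynomial.*

Relation (11) shows that many goods are bought by nearly the same mixture of traders. Within each cube, this leaves only $O(d)$ free variables. Given a partition of the goods into $n'$ groups, we identify $\mathbf C^{n'}$ with the vectors of $\mathbf C^n$ that are constant on each group.

**Lemma 5.** *There is a constant $R>0$ such that the following holds for every real $v^0$ with $\|\Psi(v^0)-v^0\|\le R/16$. There are a partition of the goods into $n'=O(d)$ groups, and holomorphic maps $\zeta(\xi)\in\mathbf C^n$ and $E(\xi)\in\mathbf C^{n'}$, defined for $\xi\in\mathbf C^{n'}$ with $\|\xi\|<R/4$, such that:*

*(a) $\zeta$ is $2$-Lipschitz and $\|E\|=O(1)$;*

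*(b) for real $\xi$, the vector $v=v^0+\zeta(\xi)$ is real and $\Psi(v)-v=E(\xi)$;*

*(c) every equilibrium $v$ with $\|v-v^0\|<R/4$ equals $v^0+\zeta(\xi)$ for a real $\xi$ with $\|\xi\|\le\|v-v^0\|$.*

We apply Lemma 4 with $R_0=R/(64(1+\Gamma))$, and call the listed vectors *centers*. By the Lipschitz bound on $\Psi$, a center within $R_0$ of an equilibrium satisfies $\|\Psi(v^0)-v^0\|\le R/32$.

**Theorem 3.** *Consider an economy with one common utility function (1) and elasticities in $[1/\Gamma,\Gamma]$. For $0<\varepsilon\le1$, a set of equilibria that are pairwise at distance at least $\varepsilon$ has size at most $(2/\varepsilon)^{O(d)}$. If $\Delta\ln m\le1/(3\Gamma^3)$, the equilibrium is unique.*

*Proof.* Assign each equilibrium in the set to a center within $R_0$. Two with the same center satisfy $\|v-v'\|\ge\varepsilon/2$. By Lemma 5, their parameters $\xi,\xi'\in[-R_0,R_0]^{n'}$ satisfy $\|\xi-\xi'\|\ge\varepsilon/4$. So each of the $2^{O(d)}$ centers receives at most $(1+8R_0/\varepsilon)^{n'}$ equilibria.

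For uniqueness, write $\operatorname{osc}(\zeta)=\max_j\zeta_j-\min_j\zeta_j$. By (11), the derivative of $\Psi_j-\Psi_k$ in direction $\zeta$ is at most $\sqrt H(1+2\Gamma)\|\zeta\|$. Adding a constant to $\zeta$ does not change this derivative, so $\|\zeta\|$ may be replaced by $\operatorname{osc}(\zeta)/2$. When $H\le1/(3\Gamma^2)$, the map $\Psi$ therefore contracts $\operatorname{osc}$ by the factor $\sqrt3/2$. Any two fixed points then differ by a constant. $\square$

By Theorems 2 and 3, the smallest population that permits more than one equilibrium with elasticities in $[s,s+\Delta]$, where $s<1/2$ is a fixed rational, is $e^{\Theta(1/\Delta)}$ as $\Delta\to0$.

To compute an equilibrium, we replace $E$ by a Taylor polynomial and solve the resulting system in $O(d)$ variables.

**Theorem 4.** *Fix $\Gamma$. Given an economy with one common utility function (1) and elasticities in $[1/\Gamma,\Gamma]$, and given $0<\varepsilon\le1/4$, one can compute an $\varepsilon$-equilibrium in time $(\log_2 1/\varepsilon)^{O(d)}$ times a polynomial in the input size.*

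Since $d=O(1+\sqrt{\ln m})$, the inequality of arithmetic and geometric means gives

$$(\log_21/\varepsilon)^{O(d)}\le m\cdot\exp\big(O((\ln\log_21/\varepsilon)^2)\big)=O(m/\varepsilon).$$

The algorithm is therefore a fully polynomial approximation scheme when the traders are listed one by one.

## 4 Conclusions

Identical tastes do not remove the obstruction below the exponent $-1$ once the exponents vary across goods, however slightly. They do limit its size. For bounded elasticities, the effective dimension of the equilibrium problem is $O(1+\sqrt{\Delta\ln m})$, and our construction attains this order.

We leave two questions open for traders listed one by one. The first is whether the running time can be made polynomial in both the input size and $\log1/\varepsilon$; Theorem 4 gives only a quasi-polynomial bound. The second is the complexity of the problem when the elasticities are not confined to a fixed range.

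## Appendix

### Proof of Lemma 1

The function (1) is strictly concave and increasing, and its marginal utilities are infinite at zero. The optimal bundle is therefore positive, exhausts the budget, and satisfies $\alpha_jx_j^{\rho_j-1}=\pi_j/\beta$ for some $\beta>0$. This gives (2). The cost of the bundle (2) increases strictly from $0$ to $\infty$ with $\beta_i$, which proves (a).

For (b) we use [13, Proposition 17.C.1]. It states that a function $Z$ on positive prices has a zero if it is continuous, homogeneous of degree zero, bounded below, satisfies $\pi\cdot Z(\pi)=0$, and has $\max_jZ_j(\pi)\to\infty$ whenever $\pi$ tends to a nonzero vector $\bar\pi$ with a zero coordinate.

For our excess demand, only the last property needs proof. Suppose that demand stays bounded along such a sequence. Spending on the goods with $\bar\pi_j=0$ then tends to zero, while total income tends to $\bar\pi\cdot q>0$. Along a subsequence, some class $i$ therefore buys an amount bounded away from zero of a good with $\bar\pi_j>0$. By (2), $\beta_i$ is bounded away from zero. But then the demand of class $i$ for a good whose price tends to zero is unbounded, a contradiction. $\square$

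### Proof of Lemma 3

We first obtain bounds that do not depend on $N$. Consider an $\varepsilon$-equilibrium, and assume that

$$\omega:=\varepsilon+2^{\gamma+1}\nu\le\eta^2/2 .$$

Let $\chi=\max_k|S_k-1|$, so that $P_j\le2(1+\chi)$ for all $j$. Class $i$ demands at most twice the supply of the good with the same label. By (5) and $\sigma_i\ge s$, this gives $B_i\le2^\gamma P_i$. Since $\sigma_j<1$, the spending of class $i$ on good $j$ satisfies

$$\kappa_{ij}B_i^{\sigma_j}P_j^{1-\sigma_j}\le2^{\gamma+1}(1+\chi)\,\kappa_{ij}.$$

The two classes of block $k$ thus spend at most $2^{\gamma+2}\nu(1+\chi)$ outside the block. The same bound holds for the spending of all other classes inside it. Total spending on the two goods of the block is within $2\varepsilon S_k$ of $2S_k$. Comparing this with the sum of the two incomes (6), we get

$$\Big|S_k-1-\sum_l|A_{kl}|(S_l-1)\Big|\le\omega(1+\chi).$$

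Hence $\chi\le(1-\eta)\chi+\omega(1+\chi)$, and so

$$\chi\le2\omega/\eta\le\eta. \tag{12}$$

It follows that $P_j\le4$, $|z_k|\le1+\eta$, and $|h_k|\le1-\eta^2$.

Next we bound the variables from below. Each row of $\kappa$ has sum at most $3$. If $B_i\le1$, the budget equation of class $i$ gives

$$\eta\le\sum_j\kappa_{ij}B_i^{\sigma_j}P_j^{1-\sigma_j}\le12B_i^s .$$

So $B_i\ge(\eta/12)^\gamma$ in every case. Together with $B_i\le2^\gamma P_i$ and $P_i\le4$, this places all $B_i$ and $P_j$ in a compact subinterval of $(0,\infty)$ that depends only on $s$ and $\eta$. In particular, the classes outside a block demand only an $O(\nu)$ fraction of each of its goods.

Now suppose that the last inequality of the lemma cannot be guaranteed for some $\tau$. Then there is a sequence of networks and $\varepsilon$-equilibria, with $L\to\infty$ and $\Delta,\varepsilon\to0$, each having a block $k$ with $|z_k-\phi(h_k)|>\tau$. Pass to a subsequence along which the five numbers $B_{k,\pm}$, $P_{k,\pm}$ and $h_k$ converge.

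By (12), $\chi\to0$. Hence $S_k\to1$, and the incomes (6) tend to $1\pm h$ with $|h|<1$. The elasticities tend to $s$, and trade with the other blocks vanishes. By (5), the limit is a positive solution of (3). Lemma 2 gives $z=\phi(h)$, which contradicts the continuity of $\phi$ at $h$. $\square$

### Proof of Lemma 4

At an equilibrium, $v_j=g(t_j)/\sigma_j$. It therefore suffices to approximate uniformly, within $\delta=R_0/\Gamma$, every function $g$ that satisfies (10) and $g(1)=0$.

For a dyadic interval $J=[a,b]\subseteq[0,1]$, let $\Lambda_J$ be the tent function of height $1$ supported on $J$, and let

$$c_J=\tfrac12\big(g(a)+g(b)\big)-g\big(\tfrac{a+b}2\big).$$

Successive linear interpolation gives

$$g(t)=g(0)(1-t)-\sum_Jc_J\Lambda_J(t).$$

By convexity, $0\le c_J\le(b-a)(g'(b)-g'(a))$. The $2^l$ coefficients at level $l$, where the intervals have length $2^{-l}$, therefore sum to at most $H2^{-l}$.

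Choose $l_0$ with $d\le2^{l_0}<4d$. Round $g(0)$ down to a multiple of $\delta/6$, which leaves $O(d^2)$ possible values. Round each coefficient at level $l$ down to a multiple of

$$\delta_l=(\delta/6)\,2^{-\lceil|l-l_0|/2\rceil}.$$

Tents at the same level do not overlap, so the total error is at most $\delta/6+\sum_l\delta_l\le\delta$.

Level $l$ is now described by $2^l$ nonnegative integers with sum at most $K_l=\lfloor H2^{-l}/\delta_l\rfloor$. There are $\binom{2^l+K_l}{K_l}$ possibilities. We use the bound $\ln\binom{a+b}a\le a\ln(e(1+b/a))$, whose right side increases in both $a$ and $b$.

- If $l=l_0-k$, then $2^l=O(d2^{-k})$ and $K_l=O(d2^{3k/2})$. The logarithm of the count is $O(d(k+1)2^{-k})$.
- If $l=l_0+k$, then $K_l=O(d2^{-k/2})$ and $2^l=O(d2^k)$. The logarithm of the count is $O(d(k+1)2^{-k/2})$.

These bounds sum to $O(d)$. Moreover $K_l=0$ beyond level $O(1+\log d)$. So there are $2^{O(d)}$ approximating functions, each with polynomially many pieces, and they can be enumerated in the stated time. $\square$

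### Proof of Lemma 5

All of $a_{ij}$, $b_{ij}$, $y_j$ and $g$ are evaluated at $v^0$. The proof is a Lyapunov–Schmidt reduction with constants that do not depend on the number of goods.

*Extension to complex prices.* For small complex $\theta_i$ and $\zeta$, the difference of the two sides of (9) is

$$\theta_i\sum_ja_{ij}\sigma_j+O(|\theta_i|^2+\|\zeta\|),$$

and $\sum_ja_{ij}\sigma_j\ge1/\Gamma$. Choose a small constant $\theta^*\le1/(4\Gamma)$, and then a small rational $R\le1$, so that the first term dominates when $|\theta_i|=\theta^*$ and $\|\zeta\|<R$.

By Rouché's theorem, (9) has exactly one root $\theta_i(\zeta)$ with $|\theta_i|<\theta^*$. This root is simple, so it is holomorphic in $\zeta$. For real $\zeta$ it is real, since its conjugate is also a root. The map $f(\zeta)=\Psi(v^0+\zeta)-\Psi(v^0)$ thus extends to $\|\zeta\|<R$ by

$$f_j(\zeta)=\frac1{\sigma_j}\ln\sum_iy_j(i)\,e^{\sigma_j\theta_i(\zeta)} .$$

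The sum is within $e^{1/4}-1<1/3$ of $1$. Consequently

$$|f_j|=O(1),\qquad|f_j-f_k|=O\big(\|y_j-y_k\|_1+|\sigma_j-\sigma_k|\big). \tag{13}$$

*Grouping the goods.* Put $F_j=d\,t_j+g'(t_j)/d$. By (10), these numbers lie in an interval of length $O(d)$. Both terms of $F_j$ are nondecreasing in $t_j$. Hence $|\sigma_j-\sigma_k|\le\Gamma|F_j-F_k|$, and (11) with the inequality of arithmetic and geometric means gives $\|y_j-y_k\|_1\le|F_j-F_k|$.

Partition the goods into $n'=O(d)$ groups so that $F$ varies by at most a small constant on each group. For this it is enough to know the $F_j$ to constant accuracy. Choose a representative in each group, and let $\Pi$ replace each coordinate of a vector by that of its representative. By (13), we can choose the constant so that

$$\|(\mathrm{Id}-\Pi)f(\zeta)\|\le R/8\qquad\text{for }\|\zeta\|<R .$$

Cauchy's estimate, applied on complex lines, shows that $(\mathrm{Id}-\Pi)f$ is $1/4$-Lipschitz on the set $\|\zeta\|\le R/2$.

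*Elimination.* Put $c=\Psi(v^0)-v^0$, so that $\|(\mathrm{Id}-\Pi)c\|\le R/8$. For $\xi\in\mathbf C^{n'}$ with $\|\xi\|<R/4$, the map

$$\zeta\ \longmapsto\ \xi+(\mathrm{Id}-\Pi)\big(c+f(\zeta)\big) \tag{14}$$

sends the set $\|\zeta\|\le R/2$ into itself and contracts distances by the factor $1/4$. Let $\zeta(\xi)$ be its fixed point. It is $4/3$-Lipschitz in $\xi$. As the uniform limit of the iterates started at $0$, it is holomorphic, and it is real for real $\xi$. Define

$$E(\xi)=c+f(\zeta(\xi))-\zeta(\xi)=\Pi\big(c+f(\zeta(\xi))\big)-\xi .$$

The second expression shows that $E(\xi)\in\mathbf C^{n'}$. This proves (a) and (b).

If $v^0+\zeta^*$ is an equilibrium with $\|\zeta^*\|<R/4$, then $\zeta^*=c+f(\zeta^*)$. So $\zeta^*$ is the fixed point of (14) for $\xi=\Pi\zeta^*$, which proves (c). $\square$

### Proof of Theorem 4

We use the following case of Renegar's theorem [14]. One can decide whether an integer polynomial of degree at most $D\ge2$ in $k$ variables has a real zero in time $D^{O(k)}$ times a polynomial in the bit length of its coefficients.

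*Evaluation.* All the vectors $v$ that we use have norm $O(d^2)$, so each $|\ell_i(v)|$ is bounded by a polynomial in the input size. The logarithm of the spending of class $i$ increases in $\ell_i$ with slope between $1/\Gamma$ and $\Gamma$. Bisection therefore evaluates $\ell$, and hence $\Psi$ and the $F_j$, in time polynomial in the input size and the number of bits required. Iterating (14) does the same for $\zeta(\xi)$ and $E(\xi)$ at real points.

Enumerate the centers. Using an approximate test, keep all those with $\|\Psi(v^0)-v^0\|\le R/32$, and none for which this norm exceeds $R/16$. Let $\varepsilon'=\Theta(\varepsilon)$ be a sufficiently small power of two. We treat each remaining center as follows.

*Polynomial approximation.* The map $E$ is bounded and holomorphic for $\|\xi\|<R/4$, and $R_0\le R/32$. By Cauchy's estimate on lines through the origin, its homogeneous part of degree $k$ is $O(8^{-k})$ on the cube $[-R_0,R_0]^{n'}$. Its Taylor polynomial of degree $D=O(\log1/\varepsilon)$ is therefore within $\varepsilon'/2$ of $E$ on the cube.

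Each coordinate of this polynomial has at most $(D+1)^{n'}$ coefficients. We approximate them by divided differences at the origin, on a grid of small step $h$. Such a difference equals the corresponding Taylor coefficient at some point within $Dh$ of the origin. By Cauchy's estimates, its error is at most $n'2^{O(D)}h$. It thus suffices to take $\log1/h$, and the precision of the values of $E$, polynomial in $d$ and $D$. We obtain a polynomial map $\tilde E$ with dyadic coefficients such that $\|\tilde E-E\|\le\varepsilon'$ on the cube.

*Solving the system.* A box $\prod_k[a_k,b_k]$ contains a point with $\|\tilde E(\xi)\|\le\varepsilon'$ if and only if

$$\sum_k\big(\tilde E_k(\xi)^2+X_k^2-\varepsilon'^2\big)^2+\sum_k\big((\xi_k-a_k)(b_k-\xi_k)-Y_k^2\big)^2$$

has a real zero $(\xi,X,Y)$. This is one polynomial of degree $O(D)$ in $3n'$ variables. Each test therefore takes time $D^{O(d)}$ times a polynomial.

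By Lemmas 1, 4 and 5, the test succeeds on the whole cube for at least one center. Repeated halving of the box, with $O(n'\log1/\varepsilon')$ further tests, yields a point $\xi$ of the cube within $\varepsilon'$ of a point where $\|E\|\le2\varepsilon'$. By Cauchy's estimate, $E$ is $O(1)$-Lipschitz on the cube. So $v=v^0+\zeta(\xi)$ satisfies $\|\Psi(v)-v\|=O(\varepsilon')$.

Output rational approximations, with relative error $\varepsilon'$, of the prices $\pi_j=\alpha_jq_j^{-1/\sigma_j}e^{v_j}$. They have polynomial length. Since $\Psi$ is Lipschitz, the residual remains $O(\varepsilon')$, and by (8) the output is an $\varepsilon$-equilibrium. The total time over all $2^{O(d)}$ centers is $(\log_21/\varepsilon)^{O(d)}$ times a polynomial. $\square$
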